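\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cut}[1]{\lVert #1\rVert_{\infty\to1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
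\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Recovering Hidden Factions in a Coevolving Dot Product Random Graph\\ That Has Not Polarized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent In the attractor-based coevolving dot product random graph model of Yang and Sussman, each node responds differently to neighbors inside and outside its group. Existing inference takes the groups as given. We ask whether the groups, and the forces between them, can be learned from the graphs alone while all groups still share one latent distribution. For $n$ nodes and degrees of order $d\gg\log n$, we show that order $d$ snapshots are necessary and sufficient to beat chance. When $d=o(n)$ we find the optimal error exactly. It equals that of a spiked Gaussian matrix with an explicit signal-to-noise ratio $\lambda$, and revealing the latent positions does not reduce it. For two groups, chance can then be beaten if and only if $\lambda>1$. Whenever $\lambda>1$, a polynomial-time method with no labels and no alignment oracle beats chance and estimates all four parameters of the model. In contrast, for $d=o(n)$ the complete latent trajectories are useless on their own: recovery needs the edge noise that an embedding discards.
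\end{abstract}

\section{Introduction}

Coevolving latent space models explain flocking and polarization through forces that act along the edges of a network. In the model of Zhu et al.\ \cite{CLSNA,Pan}, and in the attractor-based coevolving dot product random graph model (ABCDPRGM) of Yang and Sussman \cite{YS}, each node belongs to a group, and its neighbors attract or repel it according to their membership. Yang and Sussman prove that these forces can be estimated consistently when the memberships are known and an oracle aligns the embeddings.

Memberships are often the main unknown. After a network has split, they can be read from an embedding. This paper concerns a network that has not split. Its factions treat one another differently, but they occupy the same part of the latent space and have the same connection probabilities. We determine how long such a network must be observed before the factions can be identified, and how accurately this can be done.

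Known results do not answer this question. In dynamic and multilayer block models \cite{Ghasemian,ADL,LZZ}, the labels enter the law of each edge directly. In the ABCDPRGM they enter only through the way positions respond to earlier edges. Mean-field limits of coevolving models are known over fixed time horizons \cite{GSS,GS}. With equal groups and a common initial law, the mean-field limit of the ABCDPRGM contains no trace of the labels. The closest work recovers communities from observed node states. Berthet, Rigollet and Srivastava \cite{BRS} use independent samples of an Ising model, and Xing et al.\ \cite{Xing} use a gossip trajectory. Chevallier and Ost \cite{CO} separate excitatory from inhibitory components of $n$ interacting binary chains on a fixed dense graph, and show that about $n$ time steps are optimal up to logarithmic factors. In our problem the states are hidden and the graph evolves with them. We obtain the sharp constant and the whole error curve.

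The main step is to condition on the future. Given the positions at time $t$, the graph at time $t$ is a random dot product graph (RDPG) that ignores the labels. We prove that, given the \emph{entire} latent trajectory, the graphs form a multilayer block model, up to $o(n)$ in relative entropy. Each edge is tilted by a label-dependent multiple of a score, which measures how far its endpoints went on to move toward each other. This connects the ABCDPRGM to low-rank matrix estimation. From that theory we use the limit formula of \cite{DAM,LM}, the idea of channel universality \cite{LKZ,KXZ}, and the approach to semidefinite programs of \cite{GV,MS}. We transfer exponential estimates from a reference process to the true one by the entropy inequality, as is done in the relative entropy method \cite{Yau}.

Section \ref{sec:model} defines the model and its mixed phase. Section \ref{sec:method} constructs the estimators. Section \ref{sec:results} states the reduction, the lower bounds and the matching upper bounds, and Section \ref{sec:disc} describes what remains open. The proofs are in the appendices.

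\section{The Dynamic Model and Related Definitions}\label{sec:model}

\begin{table}[H]
\centering
\begin{tabular}{c|l}
\textbf{Notation} & \textbf{Definition}\\ \hline
$|x|$ & The sum of the absolute entries of a vector or matrix of fixed size\\ \hline
$\Delta^p$, $z^*$ & $\{z\in[0,1]^p:|z|\le1\}$, and $z^*=(z,1-|z|)\in\R^{p+1}$\\ \hline
$\norm{B}$, $\norm{B}_F$, $\ip{B}{B'}$ & Operator norm, Frobenius norm, trace inner product\\ \hline
$\cut{B}$ & $\max\{x^TBx':x,x'\in\{\pm1\}^n\}$\\ \hline
$\circ$, $\avg$ & Entrywise product, arithmetic mean\\ \hline
$c$, $C$ & Positive constants independent of $n$, $t$ and the labels\\ \hline
w.h.p. & With probability tending to one as $n\to\infty$\\ \hline
\end{tabular}
\caption{Table of Notations}
\end{table}

Fix $p\ge2$, $K\ge2$ and $\beta\in\R^4$, and let $K$ divide $n$. Let $\cB$ be the set of labelings $s:[n]\to[K]$ with groups of equal size. The true labeling $\pi$ is uniform on $\cB$. Let $\rho=\rho_n\in(0,1]$ be a sparsity factor and put $d=n\rho$. The model of \cite{YS} has $\rho=1$.

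For $\eta\in\R^{p+1}$, let $f_\eta$ be the density of $z\in\Delta^p$ when $z^*\sim\Dir(e^\eta)$. The initial positions $Z_{i,0}$ are i.i.d.\ with a density $\nu_0$, independently of $\pi$. Given the past and the positions at time $t$, the edges $Y_{ij,t}$, $i<j$, are independent Bernoulli variables with means
\[
P_{ij,t}=\rho Z_{i,t}^TZ_{j,t}.\qquad\text{We write } E_{ij,t}=Y_{ij,t}-P_{ij,t}.
\]
The attractor $A^{w*}_{i,t}$ is the average of $Z^*_{j,t}$ over the neighbors $j$ of $i$ in its own group, and $A^{b*}_{i,t}$ is the average over its other neighbors. An empty average is $0^*$. The next positions are drawn independently, $Z_{i,t+1}$ with density $f_{\eta_{i,t}}$, where
\[
\eta_{i,t}=\beta_1Z^*_{i,t}+\beta_2A^{w*}_{i,t}+\beta_3A^{b*}_{i,t}+\beta_4\one .
\]
We observe $Y=(Y_0,\dots,Y_T)$. We write $Z=(Z_0,\dots,Z_T)$, and $\PP_\pi$ for the law of $(Z,Y)$ given $\pi$.

The target is the centered comembership matrix $\Theta(\pi)$. Define
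\[
\Theta_{ij}(s)=K\,1\{s_i=s_j\}-1,\qquad R(s,s')=\frac{\ip{\Theta(s)}{\Theta(s')}}{n^2},\qquad
\loss(\widehat\Theta)=\frac{\norm{\widehat\Theta-\Theta(\pi)}_F^2}{n^2}.
\]
For $s\in\cB$, the matrix $\Theta(s)/n$ is a projection of rank $K-1$ and $\Theta(s)\one=0$. The trivial estimator $0$ has loss $K-1$. We say that \emph{weak recovery} is possible if some estimator has loss at most $K-1-c$ w.h.p.

We next describe the mean-field dynamics. For a probability measure $\mu$ on $\Delta^p$, put
\[
m(\mu)=\int u^*u^T\mu(du),\qquad A(\mu;z)=\frac{m(\mu)z}{\one^Tm(\mu)z},
\]
with $A=0^*$ if the denominator vanishes. For a $K$-tuple $q=(q^g)$ of such measures, let
\begin{align*}
\eta^g(z;q)&=\beta_1z^*+\beta_2A(q^g;z)+\beta_3A\Big(\avg_{h\ne g}q^h;z\Big)+\beta_4\one,&
\Phi(q)^g&=\int f_{\eta^g(z;q)}\,q^g(dz).
\end{align*}
Starting from $(\nu_0,\dots,\nu_0)$, the orbit of $\Phi$ has the form $(\nu_t,\dots,\nu_t)$. Write $\norm{q-\nu}_1=\max_g\norm{q^g-\nu}_{L^1}$. We assume the following throughout.
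\begin{itemize}
\item[(A1)] There is a cube $\cN=[\eta_-,\eta_+]^{p+1}$ with $pe^{\eta_-}>1$ that contains $\beta_1z_1^*+\beta_2z_2^*+\beta_3z_3^*+\beta_4\one$ for all $z_1,z_2,z_3\in\Delta^p$. The density $\nu_0$ lies in the set $\cD$ of mixtures of $\{f_\eta:\eta\in\cN\}$.
\item[(A2)] There are $r_0>0$ and $t_0\ge1$ such that, for every $t$ and every $q\in\cD^K$ with $\norm{q-\nu_t}_1\le r_0$, we have $\norm{\Phi^{t_0}(q)-\nu_{t+t_0}}_1\le\frac12\norm{q-\nu_t}_1$.
\end{itemize}

\begin{remark}
Condition (A1) asks that the Dirichlet parameters exceed $1/p$. The plug-in argument of \cite{YS} uses parameters above $2$. Condition (A2) defines the mixed phase, in which small disturbances die out. It holds when $\nu_t$ converges to a fixed point at which the derivative of $\Phi$, on perturbations of mass zero, has spectral radius below one, since an iterate of $\Phi$ is then a local contraction. For a given $\cN$ it also holds whenever $|\beta_2|+|\beta_3|$ is small, because by Lemma \ref{lem:dir} the map $\Phi$ has Lipschitz constant at most $1-c+C(|\beta_2|+|\beta_3|)$. In particular, the mixed phase includes factions that repel each other ($\beta_3<0$).
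\end{remark}

\section{Methodology}\label{sec:method}

\subsection{Overview}

The attractors of a node average over about $d$ random neighbors, so they fluctuate on the scale $d^{-1/2}$. The node responds to a fluctuation with a strength that depends on which groups produced it. Our statistic therefore correlates each edge residual with the next moves of its two endpoints, and sums over time. We first define it from the true positions and then estimate it from the graphs.

\subsection{Score Framework}

Define
\[
a=\beta_2+\beta_3,\qquad\gamma=\beta_2-\frac{\beta_3}{K-1},\qquad b_{ij}(s)=a+\gamma\Theta_{ij}(s),\qquad\theta^\circ=(\beta_1,a,\beta_4).
\]
Thus $b_{ij}(s)$ is $K\beta_2$ within groups and $K\beta_3/(K-1)$ between groups. The Dirichlet score is
\[
S(\eta;y)=\nabla_\eta\log f_\eta(y)=e^\eta\circ\big(\log y^*-\psi(e^\eta)+\psi(|e^\eta|)\one\big),
\]
where $\psi$ is the digamma function. Its covariance under $f_\eta$ is the Fisher information $F(\eta)$. For $\theta\in\R^3$ and a measure $\mu$, let
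\begin{align*}
\eta_{\theta,\mu}(z)&=\theta_1z^*+\theta_2A(\mu;z)+\theta_3\one,\qquad
w_\mu(z,z')=\frac{z'^*-A(\mu;z)}{\one^Tm(\mu)z},\\
G_{\theta,\mu}(z,y,z',y')&=S(\eta_{\theta,\mu}(z);y)^Tw_\mu(z,z')+S(\eta_{\theta,\mu}(z');y')^Tw_\mu(z',z).
\end{align*}
Put $\bar\eta_t=\eta_{\theta^\circ,\nu_t}$ and $w_t=w_{\nu_t}$, and define the edge score
\[
G_{ij,t}=G_{\theta^\circ,\nu_t}(Z_{i,t},Z_{i,t+1},Z_{j,t},Z_{j,t+1}).
\]
Let $Q$ be the law under which the $n$ trajectories are independent Markov chains, started from $\nu_0$, with transition densities $f_{\bar\eta_t(z)}$. It does not involve the labels. The information in one time step is
\begin{align*}
J_t&=\E_Q\big[Z_{1,t}^TZ_{2,t}(1-P_{12,t})G_{12,t}^2\big]\\
&=2\iint z^Tz'(1-\rho z^Tz')\,w_t(z,z')^TF(\bar\eta_t(z))\,w_t(z,z')\,\nu_t(dz)\nu_t(dz').
\end{align*}
The signal-to-noise ratio is
\begin{equation}\label{eq:lambda}
\lambda_n=\gamma^2v_n,\qquad v_n=\frac1d\sum_{t<T}J_t .
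\end{equation}
By Lemma \ref{lem:dir}, $c\le J_t\le C$, so $v_n$ has order $T/d$.

A superscript $L\ge1$ denotes truncation. In $S^L$, each entry of $\log y^*$ is replaced by its maximum with $-L$. We set $w^L_\mu(z,z')=\min\{1,L^2|z|^2\}\,w_\mu(z,z')$, with value $0$ at $z=0$, and build $G^L$ from $S^L$ and $w^L$. Then $|w_t^L|\le CL$ and $|G^L_{ij,t}|\le CL^2$. Put $\ell=\log d$.

\begin{definition}[Conditional block model]
Given $Z$, let $\Lambda_0(\cdot\mid Z)$ be the law of independent edges with means $P_{ij,t}$. For $s\in\cB$, let $\Lambda_s(\cdot\mid Z)$ be the law of independent edges with
\[
\logit\Lambda_s(Y_{ij,t}=1\mid Z)=\logit P_{ij,t}+\frac{b_{ij}(s)\,G^\ell_{ij,t}}{d}\quad(t<T),
\]
and with means $P_{ij,T}$ at time $T$. The \emph{score matrix} $M$ has zero diagonal and entries
\[
M_{ij}=\frac1d\sum_{t<T}G^\ell_{ij,t}E_{ij,t}.
\]
\end{definition}

\subsection{Estimating the Latent Positions and the Factions}\label{sec:alg}

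The estimators need one more assumption. The lower bounds do not use it.
\begin{itemize}
\item[(A3)] $d/\log n\to\infty$ and $\beta_1\neq0$. The values $p,K,\rho$ and a compact box containing $\theta^\circ$ are known.
\end{itemize}
Fix a large constant $L$. Call $V_0=\{1,\dots,\lfloor n/L\rfloor\}$ the anchors, and let $V_1$ be the other nodes.
\begin{enumerate}
\item For each $t$, compute the $p$-dimensional adjacency spectral embedding \cite{Survey} of $Y_t/\rho$ restricted to $V_0$. Following the simplicial alignment proposed in \cite{YS}, apply the orthogonal matrix that minimizes the mean distance of the rows from $\Delta^p$. Project the rows onto $\Delta^p$. Call them $\widehat Z_{j,t}$, $j\in V_0$, and call their empirical law $\widehat\mu_t$.
\item Embed the other nodes out of sample, as in \cite{Levin}. For $i\in V_1$, let $\widehat Z_{i,t}$ be the projection onto $\Delta^p$ of
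$\big(\rho\sum_{j\in V_0}\widehat Z_{j,t}\widehat Z_{j,t}^T\big)^{-1}\sum_{j\in V_0}Y_{ij,t}\widehat Z_{j,t}$.
\item Put $h(y)=(y^*,y^*\circ y^*)$ and $\bar h(\eta)=\int hf_\eta$. For $t<T$, choose $\widehat\theta_t$ in the known box and a $p\times p$ permutation matrix $\widehat\Pi_t$ to minimize
$\avg_{j\in V_0}\norm{h(\Pi\widehat Z_{j,t+1})-\bar h(\eta_{\theta,\widehat\mu_t}(\widehat Z_{j,t}))}_2^2$.
\item For distinct $i,j\in V_1$, put
\begin{align*}
\widehat G_{ij,t}&=G^L_{\widehat\theta_t,\widehat\mu_t}\big(\widehat Z_{i,t},\widehat\Pi_t\widehat Z_{i,t+1},\widehat Z_{j,t},\widehat\Pi_t\widehat Z_{j,t+1}\big),&
\widehat P_{ij,t}&=\rho\widehat Z_{i,t}^T\widehat Z_{j,t},\\
\widetilde M_{ij}&=\frac1d\sum_{t<T}\widehat G_{ij,t}(Y_{ij,t}-\widehat P_{ij,t}),&
\widehat v&=\avg_{i\ne j}\frac1{\rho d}\sum_{t<T}\widehat P_{ij,t}(1-\widehat P_{ij,t})\widehat G_{ij,t}^2 .
\end{align*}
The other entries of $\widetilde M$ are zero. Set $\widehat M=H_1\widetilde MH_1$, where $H_1$ is the projection onto the vectors that are supported on $V_1$ and sum to zero.
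\end{enumerate}
The minimizations have fixed dimension and may be carried out on grids of mesh $1/n$. Hence $\widehat M$ is computable in polynomial time.

\begin{definition}[Gibbs estimator]
$\widehat\Theta_{\rm G}$ is the average of $\Theta(s)$ over $s\in\cB$, with weights proportional to $\exp\{\frac\gamma2\ip{\Theta(s)}{\widehat M}\}$.
\end{definition}

\begin{definition}[Semidefinite estimator]
Fix a large constant $\kappa$, and put
\[
\val(B)=\max\{\ip BX:X\succeq0,\ \tr X\le n,\ X_{ii}\le\kappa\text{ for all }i\}.
\]
Let $\phi(x)=x+1/x$ for $x\ge1$ and $\phi(x)=2$ for $x<1$. Let $\widehat\sigma\in\{\pm1\}$ maximize $\val(\sigma\widehat M)$, and let $\widehat X$ attain this value. Let $\widehat x\ge1$ solve $\phi(\widehat x)=\max\{2,\val(\widehat\sigma\widehat M)/(n\sqrt{\widehat v})\}$. Set
\[
\widehat\Theta_{\rm S}=(1-\widehat x^{-2})\widehat X,\qquad\widehat\gamma=\widehat\sigma\widehat x/\sqrt{\widehat v},\qquad(\widehat\beta_1,\widehat a,\widehat\beta_4)=\avg_t\widehat\theta_t,
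\]
and finally $\widehat\beta_3=(K-1)(\widehat a-\widehat\gamma)/K$ and $\widehat\beta_2=\widehat a-\widehat\beta_3$.
\end{definition}

The Gibbs estimator uses $\gamma$ and involves an exponentially large sum. The semidefinite estimator runs in polynomial time and does not use $\beta$.

\section{Main Results}\label{sec:results}

In this section (A1) and (A2) hold, $d\to\infty$ and $T=O(d)$. We first give the reduction to a block model, then the lower bounds, and then the upper bounds.

\subsection{Given the trajectories, the graphs form a block model}

\begin{theorem}\label{thm:red}
Uniformly in $\pi\in\cB$, and for any sequence $\rho\in(0,1]$:
\begin{enumerate}
\item[(a)] $\E_\pi\KL\big(\PP_\pi(Y\in\cdot\mid Z)\,\big\|\,\Lambda_\pi(\cdot\mid Z)\big)=o(n)$;
\item[(b)] $\KL\big(\PP_\pi(Z\in\cdot)\,\big\|\,Q\big)\le Cn\sqrt\rho+o(n)$;
\item[(c)] $\KL(\PP_\pi\,\|\,Q\otimes\Lambda_0)\le CnT/d$.
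\end{enumerate}
\end{theorem}

The labels carry about $n\log K$ nats, so an error of $o(n)$ is below the scale on which recovery is decided.

\subsection{No estimate beats the Gaussian limit, even with oracle latent positions}

The comparison model has i.i.d.\ uniform labels and observations
\begin{equation}\label{eq:gauss}
\sqrt{\lambda/n}\,\Theta_{ij}(\pi)+N_{ij},\qquad i<j,
\end{equation}
where the $N_{ij}$ are independent standard normal variables. Choose $x_1,\dots,x_K\in\R^{K-1}$ with $x_g^Tx_h=K1\{g=h\}-1$. Lelarge and Miolane \cite[Section 2.8]{LM} prove that the relative entropy of the marginal law of \eqref{eq:gauss} with respect to pure noise, divided by $n$, converges to the convex function
\[
\mathcal F_K(\lambda)=\sup_{U\succeq0}\Big\{-\frac\lambda4\norm U_F^2+\E\log\avg_g\exp\Big(\sqrt\lambda\,x_g^TU^{1/2}N+\lambda x_g^TUx_1-\frac\lambda2x_g^TUx_g\Big)\Big\},
\]
where $N$ is standard normal in $\R^{K-1}$. Call $\lambda>0$ \emph{regular} if $\mathcal F_K$ is differentiable at $\lambda$, and put $r_K(\lambda)=4\mathcal F_K'(\lambda)$. All but countably many $\lambda$ are regular, and $K-1-r_K(\lambda)$ is the limiting minimum mean squared error in \eqref{eq:gauss}. For $K=2$ every $\lambda$ is regular and $r_2(\lambda)=q_\lambda^2$, where $q_\lambda$ is the largest solution of
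\[
q=\E\tanh\big(\lambda q+\sqrt{\lambda q}\,N\big).
\]
It is positive exactly when $\lambda>1$ \cite{DAM,LM}.

\begin{theorem}\label{thm:low}
Let $\epsilon>0$. The estimators below may use $\beta$, $\nu_0$ and $\rho$.
\begin{enumerate}
\item[(a)] If $T=o(d)$, every estimator based on $(Z,Y)$ has loss at least $K-1-\epsilon$ w.h.p.
\item[(b)] If $\rho\to0$, the same holds for every estimator based on $Z$ alone, or on one snapshot $Y_t$ alone.
\item[(c)] If $\rho\to0$ and $\lambda_n$ tends to a regular $\lambda$, every estimator based on $(Z,Y)$ has loss at least $K-1-r_K(\lambda)-\epsilon$ w.h.p.
\end{enumerate}
\end{theorem}

\subsection{The limit is attained from the graphs alone}

\begin{theorem}\label{thm:up}
Assume also (A3), let $\rho\in(0,1]$ be any sequence, and let $\lambda_n\to\lambda\in(0,\infty)$. Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $\lambda$ is regular and $L$ is large enough, then w.h.p.\ $\loss(\widehat\Theta_{\rm G})\le K-1-r_K(\lambda)+\epsilon$.
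\item[(b)] If $\lambda>1$, $\kappa$ is large enough, and $L$ is large enough given $\kappa$, then w.h.p.
\[
\loss(\widehat\Theta_{\rm S})\le K-1-(1-1/\lambda)^2+\epsilon\qquad\text{and}\qquad|\widehat\beta-\beta|\le\epsilon .
\]
\end{enumerate}
\end{theorem}

Theorems \ref{thm:low} and \ref{thm:up} immediately give the following.

\begin{corollary}
Assume (A1)--(A3) and $\gamma\neq0$.
\begin{enumerate}
\item At every density, weak recovery is impossible if $T=o(d)$, and possible in polynomial time if $T/d$ tends to a large enough constant. In the dense model of \cite{YS}, the required number of snapshots is of order $n$.
\item If $d=o(n)$ and $\lambda_n$ tends to a regular $\lambda$, the infimum of the losses attainable w.h.p.\ is $K-1-r_K(\lambda)$, whether or not the latent positions are observed.
\item Let $K=2$, $d=o(n)$, $\avg_{t<T}J_t\to J$ and $T/d\to\tau$. Then weak recovery is possible if and only if
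\[
\tau>\frac1{(\beta_2-\beta_3)^2J},
\]
and in that case it is possible in polynomial time.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

The factions of an ABCDPRGM, and whether they attract or repel each other, can be learned from a network that has not polarized. Inference for RDPGs usually treats the graph as a noisy measurement of the latent positions. Theorems \ref{thm:low}(b) and \ref{thm:up} show that this view can discard all the usable information in a coevolving network. For $d=o(n)$ and $\lambda>1$, an observer of every true position at every time does no better than chance, while an observer of the graphs does.

Several questions remain open. For fixed $\rho>0$ we have found the order of the threshold and a sufficient constant, but not the optimal constant, because Theorem \ref{thm:red}(b) then allows the trajectories to carry information of order $n$. For $K\ge3$ we do not claim that the threshold $\lambda=1$ of the semidefinite estimator is the statistical threshold, which is determined by $r_K$. We have not treated exact recovery, unequal groups, or the unstable phase in which (A2) fails. The results are asymptotic, and the estimators have not been tested on simulated or real data.

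\appendix

\section{Proof of Main Results}

The lemmas are proved in Appendix \ref{app:lem}. The standard tools (T1)--(T5) are stated in Appendix \ref{app:tools}. All bounds are for large $n$. We write $b_{ij}=b_{ij}(\pi)$, and $\mathcal H_t$ for the history of positions and graphs up to and including time $t$.

\subsection{Theorem \ref{thm:red}}

Let $\widehat\nu_t=(\widehat\nu^g_t)_g$ be the empirical laws of the true positions in the $K$ groups. Define
\begin{align*}
\eta'_{i,t}&=\eta^{\pi_i}(Z_{i,t};\widehat\nu_t),&\bar\eta_{i,t}&=\bar\eta_t(Z_{i,t}),&
\xi_{i,t}&=\frac1d\sum_{j\ne i}b_{ij}\,w_t^\ell(Z_{i,t},Z_{j,t})E_{ij,t},\\
\Delta_{i,t}&=\eta_{i,t}-\eta'_{i,t},&e_{i,t}&=|\eta'_{i,t}-\bar\eta_{i,t}|,&\chi_{i,t}&=|\Delta_{i,t}|+e_{i,t}.
\end{align*}
Here $\eta'$, $\bar\eta$ and $e$ are functions of $Z_t$, and $\chi$ is bounded. We omit indices when the bounds are uniform in them.

\begin{proof}
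\textbf{Moment bounds.} Lemmas \ref{lem:dir}, \ref{lem:mixed} and \ref{lem:lin} give
\[
\E e^2\le C(n^{-1}+d^{-2}),\quad\E\chi^2+\E|\xi|^2\le\frac Cd,\quad\E(|\xi|^4\mid Z_t)\le\frac{C\ell^4}{d^2},\quad\E|\Delta-\xi|^2=o(1/d).
\]
It follows that
\begin{equation}\label{eq:cubic}
\E|\Delta|^2\chi=o(1/d),\qquad\E|\xi|\chi^2=o(1/d).
\end{equation}
Indeed, $|\Delta|^2\chi\le2|\xi|^2\chi+C|\Delta-\xi|^2$ and $\E|\xi|^2\chi\le C\ell^2d^{-3/2}$. For the second bound, $\E|\xi|e^2\le C\ell d^{-1/2}\E e^2$ by conditioning on $Z_t$, and $\E|\xi||\Delta|^2\le Cd^{-1/2}(\E|\Delta|^2\chi)^{1/2}$.

\textbf{Part (a).} Let $Q'_\pi$ be the law of $Z$ obtained by using $\eta'_{i,t}$ in place of $\eta_{i,t}$. By the chain rule, it suffices to prove $\KL(\PP_\pi\|Q'_\pi\otimes\Lambda_\pi)=o(n)$. Put $u_{ij,t}=b_{ij}G^\ell_{ij,t}/d$. The cumulant generating function of a centered Bernoulli variable with mean parameter $P$ is $\frac12P(1-P)u^2+O(P|u|^3)$. Hence
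\begin{equation}\label{eq:llr}
\log\frac{\Lambda_\pi(Y\mid Z)}{\Lambda_0(Y\mid Z)}=\sum_{t<T}\sum_{i<j}\Big[u_{ij,t}E_{ij,t}-\tfrac12P_{ij,t}(1-P_{ij,t})u_{ij,t}^2\Big]+O\Big(\frac{nT\ell^6}{d^2}\Big),
\end{equation}
and the error is $o(n)$. With $S_{i,t}=S^\ell(\bar\eta_{i,t};Z_{i,t+1})$, we have $\sum_{i<j}u_{ij,t}E_{ij,t}=\sum_iS_{i,t}^T\xi_{i,t}$. The relative entropy therefore equals
\begin{equation}\label{eq:three}
\sum_{i,t}\E\KL(f_{\eta_{i,t}}\|f_{\eta'_{i,t}})-\sum_{i,t}\E S_{i,t}^T\xi_{i,t}+\frac12\sum_t\sum_{i<j}\E P_{ij,t}(1-P_{ij,t})u_{ij,t}^2+o(n).
\end{equation}
Write $F=F(\bar\eta_{i,t})$ and $\Sigma=\sum_{i,t}\E\xi^TF\xi$. We show that the three terms are $\Sigma/2$, $-\Sigma$ and $\Sigma/2$, each up to $o(nT/d)$.

For the first term, Taylor expansion gives $\KL(f_\eta\|f_{\eta'})=\frac12\Delta^TF\Delta+O(|\Delta|^2\chi)$. Now use \eqref{eq:cubic} and $\E|\Delta-\xi|^2=o(1/d)$.

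For the second term, expand $f_\eta$ around $\bar\eta$. By Lemma \ref{lem:dir},
\[
\E(S_{i,t}\mid\mathcal H_t)=s_0+F^\ell(\eta'-\bar\eta)+F^\ell\Delta+O(\chi^2),
\]
where $s_0=O(d^{-c})$ and $F^\ell=F+O(d^{-c})$ are functions of $Z_{i,t}$. The first two summands are functions of $Z_t$, so they are uncorrelated with $\xi$, which is centered given $Z_t$. By \eqref{eq:cubic}, $\E S_{i,t}^T\xi=\E\xi^TF\xi+o(1/d)$.

For the third term, the $S_{i,t}$ are independent given $\mathcal H_t$. Their means are $O(\chi+d^{-c})$ and their second moment matrices are $F+O(\chi+d^{-c})$. With $w_{ij}=w_t^\ell(Z_{i,t},Z_{j,t})$, this gives
\[
\E\big((G^\ell_{ij,t})^2\mid\mathcal H_t\big)=w_{ij}^TF_iw_{ij}+w_{ji}^TF_jw_{ji}+O\big(\ell^2(\chi_i+\chi_j+d^{-c})\big).
\]
The error has expectation $o(1)$ and contributes $o(nT/d)$. The main part contributes $\Sigma/2$, because
\[
\E(\xi_i^TF_i\xi_i\mid Z_t)=d^{-2}\sum_{j\ne i}b_{ij}^2P_{ij}(1-P_{ij})\,w_{ij}^TF_iw_{ij}.
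\]
Thus \eqref{eq:three} is $o(n)$.

\textbf{Part (b).} The bound just proved also gives $\KL(\PP_\pi(Z\in\cdot)\|Q'_\pi)=o(n)$. It remains to add $\E_\pi\log(dQ'_\pi/dQ)$, which is the sum over $i,t$ of the expectations of
\[
\int f_\eta\log\frac{f_{\eta'}}{f_{\bar\eta}}=\KL(f_{\eta'}\|f_{\bar\eta})+\int(f_\eta-f_{\eta'})\log\frac{f_{\eta'}}{f_{\bar\eta}}\le Ce\chi .
\]
The sum is at most $CnTd^{-1/2}(n^{-1/2}+d^{-1})\le Cn(\sqrt\rho+d^{-1/2})$.

\textbf{Part (c).} This relative entropy equals $\sum_{i,t}\E\KL(f_\eta\|f_{\bar\eta})\le C\sum_{i,t}\E\chi^2\le CnT/d$.
\end{proof}

\subsection{Theorem \ref{thm:low}}

For a symmetric matrix $B$, a regular $\lambda$ and $\epsilon>0$, write $W_B(s)=\exp\{\frac\gamma2\ip{\Theta(s)}B\}$ and $r=r_K(\lambda)$. With all labelings ranging over $\cB$, define
\[
\cZ(B)=\sum_sW_B(s),\quad\cZ_1(B)=\sum_{s:\,|R(s,\pi)-r|>\epsilon}W_B(s),\quad\cZ_2(B)=\sum_{s,s':\,|R(s,s')-r|>\epsilon}W_B(s)W_B(s').
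\]

\begin{proof}
We apply Lemma \ref{lem:rep} with different reference laws $\PP^\circ$.

\textbf{Parts (a) and (b).} Under $\PP^\circ$, let $\pi$ be uniform and let the data be generated from $Q\otimes\Lambda_0$, independently of $\pi$. The relative entropy is $o(n)$ by Theorem \ref{thm:red}(c) in case (a), and by Theorem \ref{thm:red}(b) when the data are $Z$. Under both laws, $Y_t$ given $(\pi,Z_t)$ is the same RDPG, so data processing covers a single snapshot. A posterior draw $s$ under $\PP^\circ$ is independent of $\pi$. If $n_{gh}$ counts the nodes with $s_i=g$ and $\pi_i=h$, then
\[
R(s,\pi)=K^2\sum_{g,h}(n_{gh}/n-K^{-2})^2.
\]
The hypergeometric tail bound gives $\PP^\circ(R(s,\pi)>\epsilon)\le e^{-cn}$. Lemma \ref{lem:rep} applies with $r=0$.

\textbf{Part (c).} Under $\PP^\circ$, let $\pi$ be uniform and $(Z,Y)\sim Q\otimes\Lambda_\pi$. The relative entropy is $o(n)$ by Theorem \ref{thm:red}(a) and (b). Equation \eqref{eq:llr} holds for every $s\in\cB$ in place of $\pi$. With $v_{ij}$ as in \eqref{eq:good}, it reads
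\[
\log\frac{\Lambda_s(Y\mid Z)}{\Lambda_0(Y\mid Z)}=\sum_{i<j}b_{ij}(s)M_{ij}-\frac12\sum_{i<j}b_{ij}(s)^2v_{ij}+o(n).
\]
For $Z$ in the set $\cG$ of \eqref{eq:good}, we may replace $v_{ij}$ by a constant at cost $o(n)$. The sum $\sum_{i<j}b_{ij}(s)^2$ is the same for all $s\in\cB$. So the posterior weight of $s$ is $e^{o(n)}W_M(s)/\cZ(M)$, uniformly in $s$.

By Lemmas \ref{lem:univ} and \ref{lem:gauss}, for $Z\in\cG$ we have $\cZ_1(M)/\cZ(M)\le e^{-cn}$ outside an event of $\Lambda_\pi$-probability $e^{-cn}$. Also $Q(\cG^c)\le e^{-n}$. Hence a posterior draw satisfies $\PP^\circ(R(s,\pi)>r+\epsilon)\le e^{-cn}$, and Lemma \ref{lem:rep} applies.
\end{proof}

\subsection{Theorem \ref{thm:up}}

\begin{proof}
Let $H=I_n-\one\one^T/n$ and $v=\lambda/\gamma^2$.

\textbf{Part (a).} By Lemmas \ref{lem:univ} and \ref{lem:gauss}, there is $c_0>0$, independent of $L$, such that w.h.p.\ both $\cZ_1(M)/\cZ(M)$ and $\cZ_2(M)/\cZ(M)^2$ are at most $e^{-c_0n}$. We have $\Theta(s)=K\sum_gx^g(x^g)^T$, where $x^g_i=1\{s_i=g\}-1/K$ and $Hx^g=x^g$. Therefore
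\[
|\ip{\Theta(s)}{\widehat M-M}|\le K^2\cut{\widehat M-HMH}.
\]
By Lemma \ref{lem:plug}, for large $L$ the two ratios are w.h.p.\ at most $e^{-c_0n/2}$ when $M$ is replaced by $\widehat M$. The loss of $\widehat\Theta_{\rm G}$ is the average of $K-1-2R(s,\pi)+R(s,s')$ over two independent draws from the Gibbs weights. It is thus at most $K-1-r+3\epsilon+o(1)$, and $\epsilon$ is arbitrary.

\textbf{Part (b).} Let $\sigma$ be the sign of $\gamma$ and let $\delta>0$. By (T4), replacing $\widehat M$ by $HMH$ changes the objective at any feasible $X$ by at most $2\kappa\cut{\widehat M-HMH}$. By Lemmas \ref{lem:plug} and \ref{lem:sdp}, for $\kappa$ and then $L$ large, w.h.p.
\[
\Big|\frac{\val(\sigma\widehat M)}{n\sqrt v}-\phi(\sqrt\lambda)\Big|\le\delta,\qquad\frac{\val(-\sigma\widehat M)}{n\sqrt v}\le2+\delta,\qquad|\widehat v-v|\le\delta .
\]
Since $\phi(\sqrt\lambda)>2$, small $\delta$ forces $\widehat\sigma=\sigma$, and makes $\widehat x$ and $\widehat\gamma$ as close as we like to $\sqrt\lambda$ and $\gamma$. Lemma \ref{lem:emb} gives $\avg_t\widehat\theta_t\to\theta^\circ$. The claim on $\widehat\beta$ follows from $a-\gamma=K\beta_3/(K-1)$.

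Next fix $u\in(0,1]$ and write $\Theta=\Theta(\pi)$. Since $\widehat X$ is feasible, the same lemmas give, w.h.p.,
\begin{align*}
\frac{u\sqrt v}n\ip\Theta{\widehat X}&\ge\ip{\sigma HMH}{\widehat X}-\val\Big(\sigma HMH-\frac{u\sqrt v}n\Theta\Big)\\
&\ge n\sqrt v\,\big[\phi(\sqrt\lambda)-\phi(\sqrt\lambda-u)-3\delta\big].
\end{align*}
Take $u$ small, and then $\delta$ much smaller than $u$. Then $\ip\Theta{\widehat X}/n^2$ is at least $\phi'(\sqrt\lambda)=1-1/\lambda$, up to an arbitrarily small error. Finally $\norm{\widehat X}_F\le\tr\widehat X\le n$, and expanding the loss completes the proof.
\end{proof}

\section{Supporting Lemmas}\label{app:lem}

\subsection{Lemmas for Theorem \ref{thm:red}}

Lemma \ref{lem:dir} collects properties of the Dirichlet family, and Lemma \ref{lem:one} treats a single attractor. Lemma \ref{lem:mixed} shows that the groups stay mixed up to time $T$. Lemma \ref{lem:lin} then linearizes the attractors in the edge residuals.

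\begin{lemma}\label{lem:dir}
\begin{enumerate}
\item There is a function $\bar f$ with $\int\bar f(y)|y|^{-1}dy<\infty$ such that $(1+|\log y^*|)^2|\partial_\eta^kf_\eta(y)|\le\bar f(y)$ for $\eta\in\cN$ and $0\le k\le3$. Its integral over $\{\min_ky_k^*<e^{-L}\}$ is at most $Ce^{-cL}$.
\item The set $\cD$ is compact in $L^1$, and every $\mu\in\cD$ satisfies $\mu\ge cf_{\eta_+\one}$. In particular, $\mu$ has full support, its mean has entries at least $c$, and its second moment matrix is at least $cI_p$.
\item For $\mu\in\cD$ and any probability measure $\mu'$, $\sup_z|A(\mu';z)-A(\mu;z)|\le C|m(\mu')-m(\mu)|$.
\item $c\le J_t\le C$, and $\sup_t\E_Q[Z_{1,t}^TZ_{2,t}(G_{12,t}-G_{12,t}^L)^2]\to0$ as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, take $\bar f(y)=C\prod_k(y_k^*)^{\alpha-1}$ with $1/p<\alpha<e^{\eta_-}$. Under the corresponding Dirichlet law $|y|$ is $\mathrm{Beta}(p\alpha,\alpha)$, which has a finite inverse moment. For part 2, $\cD$ is the closed convex hull of the compact set $\{f_\eta:\eta\in\cN\}$, and $x^\alpha$ decreases in $\alpha$ for $x\le1$. For part 3, use $\big|x'/|x'|-x/|x|\big|\le2|x'-x|/|x|$ and $|m(\mu)z|\ge c|z|$. If $m(\mu')z=0$ and $z\neq0$, then $|m(\mu')-m(\mu)|\ge c$ and the bound is trivial.

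For part 4, we have $z^Tz'|w_t(z,z')|^2\le C/|z|$ and $|S|\le C(1+|\log y^*|)$. Truncation changes $S^Tw_t$ only if $|z|<1/L$ or $\min_ky^*_k<e^{-L}$. Part 1 now gives the upper bound and the limit. For the lower bound, restrict $z,z'$ to a ball inside $\Delta^p$, and use $F\succeq cI$, part 2 and $|w_t(z,z')|\ge|z'^*-A(\nu_t;z)|$.
\end{proof}

\begin{lemma}\label{lem:one}
Condition on $Z_t$. Let $A$ be one of the two attractors of node $i$, and let $j$ range over the nodes eligible for it. Put
\[
D=\sum_jY_{ij},\quad\bar D=\sum_jP_{ij},\quad A^\circ=\frac1{\bar D}\sum_jP_{ij}Z_j^*,\quad\zeta=\frac1{\bar D}\sum_jE_{ij}(Z_j^*-A^\circ).
\]
Then
\[
|\E(A-A^\circ)|+\E|A-A^\circ|^2\le C\min\{1,\bar D^{-1}\},\qquad\E|A-A^\circ-\zeta|^2\le C\min\{\bar D^{-1},\bar D^{-2}\}.
\]
\end{lemma}

\begin{proof}
We have $\zeta=(A-A^\circ)D/\bar D$, also when $D=0$. Hence
\[
A-A^\circ-\zeta=(A-A^\circ)(1-D/\bar D).
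\]
If $\bar D<1$, the claims follow because $A$ is bounded and $\E(1-D/\bar D)^2\le1/\bar D$. If $\bar D\ge1$, the fourth moments of $\zeta$ and of $1-D/\bar D$ are at most $C/\bar D^2$. On $\{D\ge\bar D/2\}$ we have $|A-A^\circ|\le2|\zeta|$, and the complement has probability at most $C/\bar D^2$. So $\E|A-A^\circ|^4\le C/\bar D^2$. Apply the Cauchy--Schwarz inequality to the display, and use $\E\zeta=0$.
\end{proof}

Let $\Omega_t$ be the event that every entry of every group mean at time $t$ is at least half the lower bound in Lemma \ref{lem:dir}. By Hoeffding's inequality given $\mathcal H_{t-1}$, $\PP_\pi(\Omega_t^c)\le e^{-cn}$. On $\Omega_t$ we have $\bar D\ge cd|Z_{i,t}|$, and $A^\circ$ is within $C/n$ of the corresponding attractor in $\eta'_{i,t}$.

\begin{lemma}\label{lem:mixed}
Let $\delta_t=\max_g|m(\widehat\nu_t^g)-m(\nu_t)|$. For each $k\ge1$, uniformly in $t<T$,
\[
\norm{\delta_t}_{L^k}\le C_k(n^{-1/2}+d^{-1}),\qquad\big\lVert\avg_i\chi_{i,t}\big\rVert_{L^k}\le C_kd^{-1/2}.
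\]
\end{lemma}

\begin{proof}
Put $\epsilon_n=n^{-1/2}+d^{-1}$, $q_0^g=\nu_0$ and $q_{t+1}^g=\avg_{i:\pi_i=g}f_{\eta_{i,t}}$. Then $q_t\in\cD^K$ is the conditional mean of $\widehat\nu_t$ given $\mathcal H_{t-1}$. By Hoeffding's inequality, $m(\widehat\nu_t^g)-m(q_t^g)$ has $L^k$ norm at most $C_kn^{-1/2}$.

We bound the one-step error $\mathfrak n_t=\max_g\norm{q_{t+1}^g-\Phi(q_t)^g}_{L^1}$. With averages over group $g$,
\begin{align*}
q_{t+1}^g-\Phi(q_t)^g={}&\avg_i\big[f_{\eta_{i,t}}-\E(f_{\eta_{i,t}}\mid Z_t)\big]+\avg_i\big[\E(f_{\eta_{i,t}}\mid Z_t)-f_{\eta'_{i,t}}\big]\\
&+\avg_i\big[f_{\eta'_{i,t}}-f_{\eta^g(Z_{i,t};q_t)}\big]+\big[\avg_if_{\eta^g(Z_{i,t};q_t)}-\Phi(q_t)^g\big].
\end{align*}
At a point $y$, each of the four terms has $L^k$ norm at most $C_k\epsilon_n\bar f(y)$. For the first, use (T2), since each edge affects two nodes. For the second, Taylor expansion and Lemma \ref{lem:one} give, on $\Omega_t$, the bound
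\[
C\bar f(y)\Big(n^{-1}+\avg_i\min\{1,(d|Z_{i,t}|)^{-1}\}\Big).
\]
Given $\mathcal H_{t-1}$, this average has mean at most $C/d$ by Lemma \ref{lem:dir}, and Hoeffding's inequality controls its fluctuation. For the third, use part 3 of Lemma \ref{lem:dir}. The fourth is a centered average of conditionally independent terms. Minkowski's integral inequality now gives $\norm{\mathfrak n_t}_{L^k}\le C_k\epsilon_n$.

Since $\epsilon_n\le2d^{-1/2}$ and $T=O(d)$, the event $\max_t\mathfrak n_t>d^{-1/4}$ has probability smaller than any power of $1/d$. Work on its complement, and put $x_t=\norm{q_t-\nu_t}_1$. Because $\Phi$ is Lipschitz on $\cD^K$, we have $x_t\le C\sum_{s<t}\mathfrak n_s$ for $t<t_0$. By (A2),
\[
x_{t+t_0}\le\tfrac12x_t+C(\mathfrak n_t+\dots+\mathfrak n_{t+t_0-1})\qquad\text{if }x_t\le r_0 .
\]
Induction gives $x_t\le r_0$ and $x_t\le C\sum_{s<t}2^{-(t-s)/t_0}\mathfrak n_s$ for all $t\le T$. Thus $\norm{x_t}_{L^k}\le C_k\epsilon_n$, which proves the first claim.

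For the second claim, $e_{i,t}\le C\delta_t$. By (T2), $\avg_i|\Delta_{i,t}|$ is within $C_kn^{-1/2}$ in $L^k$ of its mean given $Z_t$. On $\Omega_t$, Lemma \ref{lem:one} bounds this mean by $C/n+C\avg_i\min\{1,(d|Z_{i,t}|)^{-1/2}\}$. As above, this has $L^k$ norm at most $C_kd^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:lin}
Uniformly in $i$ and $t<T$, we have $\E|\xi|^2\le C/d$, $\E(|\xi|^4\mid Z_t)\le C\ell^4/d^2$ and $\E|\Delta-\xi|^2=o(1/d)$.
\end{lemma}

\begin{proof}
Write $z=Z_{i,t}$. Its density is at most $\bar f$, so $1/|z|$ is uniformly integrable. Given $Z_t$, the vector $\xi$ is a linear combination of independent centered Bernoulli variables. The coefficients are at most $C\min\{\ell,1/|z|\}/d$, and $\sum_jP_{ij}\le d|z|$. This gives the first two bounds.

For the third bound, $\Omega_t^c$ contributes $O(e^{-cn})$. On $\Omega_t$, apply Lemma \ref{lem:one} to both attractors, obtaining $\zeta^w$ and $\zeta^b$. The two values of $\bar D$ are $d/K$ and $d(K-1)/K$ times $\one^Tm(\nu_t)z+O((\delta_t+n^{-1})|z|)$. So the coefficient of $E_{ij}$ in $\beta_2\zeta^w+\beta_3\zeta^b-\xi$ is at most
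\[
\frac{C}{d|z|}\big(\delta_t+n^{-1}+1\{|z|<1/\ell\}\big).
\]
Adding the remainders from Lemma \ref{lem:one}, we get
\[
d\,\E|\Delta-\xi|^2\le C\,\E\Big[\frac1{|z|}\Big(\delta_t^2+1\{|z|<1/\ell\}+\min\{1,(d|z|)^{-1}\}\Big)\Big]+o(1).
\]
The inner bracket is bounded and tends to zero in probability. Uniform integrability finishes the proof.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:low}}

Lemma \ref{lem:rep} gives a lower bound that survives an entropy error of $o(n)$. Lemmas \ref{lem:avg} and \ref{lem:univ} replace $M$ by a Gaussian matrix, and Lemma \ref{lem:gauss} analyzes that matrix.

\begin{lemma}\label{lem:rep}
Let $\PP$ and $\PP^\circ$ be joint laws of $\pi\in\cB$ and some data, with $\KL(\PP\|\PP^\circ)=o(n)$. Let $r\ge0$. Suppose that for each $\epsilon>0$ there is $c>0$ such that a draw $s$ from the $\PP^\circ$-posterior satisfies $\PP^\circ(R(s,\pi)>r+\epsilon)\le e^{-cn}$. Then for each $\epsilon>0$, every estimator has loss at least $K-1-r-\epsilon$ w.h.p.\ under $\PP$.
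\end{lemma}

\begin{proof}
Any auxiliary randomness can be included in the data. Fix an integer $k>(K-1)/\epsilon$, and draw $s^1,\dots,s^k$ independently from the $\PP^\circ$-posterior. Each pair has the law of $(s,\pi)$. So outside an event of probability $k^2e^{-cn}$, all their pairwise overlaps are at most $r+\epsilon$. In that case, for any matrix $\widehat\Theta$,
\[
\avg_j\frac{\norm{\widehat\Theta-\Theta(s^j)}_F^2}{n^2}\ge K-1-\frac{\norm{\avg_j\Theta(s^j)}_F^2}{n^2}\ge K-1-r-2\epsilon .
\]
Let $\mathcal A$ be the event that the loss is below $K-1-r-2\epsilon$. We have shown that $\E^\circ[\PP^\circ(\mathcal A\mid\text{data})^k]\le k^2e^{-cn}$. By Jensen's inequality $\PP^\circ(\mathcal A)$ is exponentially small, and (T1) gives $\PP(\mathcal A)\to0$.
\end{proof}

From now on $\lambda_n\to\lambda\in(0,\infty)$. Thus $\gamma\ne0$ and $v_n\to v=\lambda/\gamma^2$.

\begin{lemma}\label{lem:avg}
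Let $h_{ij,t}=h_t(Z_{i,t},Z_{i,t+1},Z_{j,t},Z_{j,t+1})$, where the functions $h_t$ are deterministic and bounded by $C\ell^4$. Put
\[
\Gamma=\avg_{i\ne j}\Big|\frac1d\sum_{t<T}(h_{ij,t}-\E_Qh_{ij,t})\Big| .
\]
Then $Q(\Gamma>d^{-1/4})\le e^{-\omega(n)}$, and $\Gamma\le d^{-1/4}$ w.h.p.\ under $\PP_\pi$.
\end{lemma}

\begin{proof}
Applying (T3) to one pair gives $\E_Q\Gamma\le C\ell^4d^{-1/2}$. Changing one $Z_{i,t}$ changes $\Gamma$ by at most $C\ell^4/(nd)$. A second application of (T3) bounds the probability by $2\exp(-cnd^{1/2}/\ell^8)$. Now use (T1) and Theorem \ref{thm:red}(c).
\end{proof}

By this lemma and part 4 of Lemma \ref{lem:dir}, there is a sequence $\epsilon_n\to0$ for which the set
\begin{equation}\label{eq:good}
\cG=\Big\{Z:\sum_{i\ne j}\Big|v_{ij}-\frac vn\Big|\le\epsilon_nn\Big\},\qquad v_{ij}=\frac1{d^2}\sum_{t<T}P_{ij,t}(1-P_{ij,t})(G_{ij,t}^\ell)^2,
\end{equation}
satisfies $Q(\cG^c)\le e^{-\omega(n)}$ and $\PP_\pi(\cG^c)\to0$. Let $M^\circ$ be symmetric with zero diagonal, and with independent normal entries of mean $b_{ij}v/n$ and variance $v/n$ above the diagonal.

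\begin{lemma}\label{lem:univ}
Consider at most $e^{Cn}$ pairs $(B_k,c_k)$, where $B_k$ is a matrix with entries bounded by $C$ and $c_k\in\R$. The pairs may depend on $\pi$. Let $\Psi(M)$ be either $\log\sum_k\exp(\ip{B_k}M+c_k)$ or $\max_k(\ip{B_k}M+c_k)$. For each $\epsilon>0$ there is $c>0$ such that, for all $Z\in\cG$,
\[
\Lambda_\pi\big(|\Psi(M)-\E\Psi(M^\circ)|>\epsilon n\mid Z\big)\le e^{-cn}.
\]
Consequently $\Psi(M)=\E\Psi(M^\circ)+o_p(n)$ under $\PP_\pi$.
\end{lemma}

\begin{proof}
A maximum is within $Cn/u$ of $u^{-1}\log\sum_k\exp(u\,\cdot)$ for any constant $u>0$, so it suffices to treat the first form. Its first three derivatives in each variable $M_{ij}=M_{ji}$ are bounded.

Under $\Lambda_\pi$, the summands $G^\ell_{ij,t}E_{ij,t}/d$ are independent and bounded by $C\ell^2/d$. Up to errors $O(\rho\ell^6/d^3)$, each has mean $b_{ij}P(1-P)(G^\ell)^2/d^2$, variance $P(1-P)(G^\ell)^2/d^2$, and zero third absolute central moment. The errors sum to $O(nT\ell^6/d^2)=o(n)$.

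Reveal the summands one at a time. The Doob martingale of $\Psi(M)$ has increments $O(\ell^2/d)$ and total conditional variance at most $C\sum v_{ij}+o(n)=O(n)$. Bernstein's inequality for martingales gives exponential concentration around the mean.

Next replace the summands, one at a time, by normal variables with the same means and variances (Lindeberg's method). The mean of $\Psi$ changes by at most a constant times the sum of the third moments, which is $o(n)$. Changing the mean or variance of a normal entry by $x$ changes the mean of $\Psi$ by at most $C|x|$. So passing to $M^\circ$ costs a further $C\sum|v_{ij}-v/n|+o(n)=o(n)$.

The last claim follows from (T1) and Theorem \ref{thm:red}(a), with reference law $\PP_\pi(dZ)\Lambda_\pi(dY\mid Z)$.
\end{proof}

Exponential concentration of the overlap is known in the rank-one Gaussian model \cite{EK}. We prove the version needed here.

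\begin{lemma}\label{lem:gauss}
If $\lambda$ is regular, then for each $\epsilon>0$ there is $c>0$ with
\[
\E\log\cZ_1(M^\circ)\le\E\log\cZ(M^\circ)-cn,\qquad\E\log\cZ_2(M^\circ)\le2\,\E\log\cZ(M^\circ)-cn .
\]
\end{lemma}

\begin{proof}
We first check that $\mathcal F_K$ is also the limit when the prior in \eqref{eq:gauss} is uniform on $\cB$. With i.i.d.\ labels, $\pi$ and a posterior draw both lie within Hamming distance $n^{2/3}$ of $\cB$ w.h.p. Restricting the likelihood ratio to such labelings therefore changes its logarithm by $O_p(1)$. Let $N$ be the symmetric noise matrix. If $\norm N\le3\sqrt n$, moving $\pi$ and each such $s$ to a nearest point of $\cB$ changes every exponent by $o(n)$. This map is onto and at most $e^{o(n)}$-to-one, and $|\cB|=K^ne^{-o(n)}$. So the two normalized log-likelihood ratios differ by $o_p(1)$. Both are bounded by $C(1+\norm N/\sqrt n)$, so their means have the same limit.

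Now define
\[
\mathcal F_n(u)=\frac1n\E\log\avg_{s\in\cB}\exp\Big\{\frac{un}2R(s,\pi)+\sqrt{\frac\lambda n}\sum_{i<j}N_{ij}\Theta_{ij}(s)\Big\}-\frac{\lambda(K-1)}4 .
\]
At $u=\lambda$, the exponents have the joint law of the $\log W_{M^\circ}(s)$, up to a common constant. Up to $O(1)$, $n\mathcal F_n(u)$ is the expected log-likelihood ratio of the model with parameter $\lambda$ when the data come from the model with parameter $u^2/\lambda$. Nonnegativity of relative entropy therefore gives
\[
\limsup_n\mathcal F_n(u)\le\mathcal F_K(u^2/\lambda)=\mathcal F_K(\lambda)+\tfrac r2(u-\lambda)+o(|u-\lambda|),
\]
while $\mathcal F_n(\lambda)\to\mathcal F_K(\lambda)$. For $x>0$, restricting the sum in $\mathcal F_n(\lambda)$ to $R(s,\pi)>r+\epsilon$ gives at most $\mathcal F_n(\lambda+x)-x(r+\epsilon)/2$. For small fixed $x$, this is at most $\mathcal F_n(\lambda)-x\epsilon/4$. The range $R(s,\pi)<r-\epsilon$ is treated with $\lambda-x$. This proves the first inequality.

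The logarithms of $\cZ$ and $\cZ_1$ are $C\sqrt n$-Lipschitz in $(N_{ij})$, so Gaussian concentration gives $\E(\cZ_1/\cZ)\le e^{-cn}$. The weights $W_{M^\circ}(s)/\cZ$ are exactly the posterior of a uniform $\pi\in\cB$ given $M^\circ$. Two posterior draws have the law of $(s,\pi)$, so $\E(\cZ_2/\cZ^2)=\E(\cZ_1/\cZ)$. By symmetry, neither side changes if $\pi$ is held fixed. Jensen's inequality gives the second claim.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:up}}

Lemma \ref{lem:emb} shows that the embeddings are consistent. Consistency alone does not control a sum of $T$ errors, and Lemma \ref{lem:plug} supplies the needed cancellation. Lemma \ref{lem:sdp} evaluates the semidefinite program.

\begin{lemma}\label{lem:emb}
Fix $L$, and let $\Pi_t$ be the permutation matrix that minimizes $\sum_{j\in V_0}\norm{\widehat Z_{j,t}-\Pi Z_{j,t}}_2^2$. There is a sequence $\epsilon_n\to0$ such that w.h.p., for all $t$ and all distinct $i,j\in V_1$,
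\[
|\widehat Z_{i,t}-\Pi_tZ_{i,t}|+|\widehat\theta_t-\theta^\circ|+|\widehat G_{ij,t}-G_{ij,t}^L|\le\epsilon_n,
\]
and the mean of $\widehat\mu_t$ has entries at least $c$.
\end{lemma}

\begin{proof}
\textbf{Empirical laws.} We claim that the empirical law of $(Z_{j,t},Z_{j,t+1})_{j\in V_0}$ approaches $\nu_t(dz)f_{\bar\eta_t(z)}(y)\,dy$ in the weak topology, uniformly in $t<T$, in probability. Lemma \ref{lem:mixed} with $k=4$ and a union bound give $\max_t\avg_i\chi_{i,t}=o_p(1)$. Together with Hoeffding's inequality, this lets us integrate out $Z_{j,t+1}$ against $f_{\bar\eta_{j,t}}$ in the empirical average of a bounded test function. The error is $o_p(1)$ uniformly in $t$. Repeat this $k$ more times, stopping if time $0$ is reached, where Hoeffding's inequality applies directly. The resulting function has the correct mean under $\nu_{t-k}$. By part 2 of Lemma \ref{lem:dir}, its oscillation is at most $C(1-c)^k$. Letting $k\to\infty$ proves the claim.

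\textbf{Spectral step.} Since $d\gg\log n$, the matrix Bernstein inequality \cite{Vershynin} gives $\max_t\norm{Y_t/\rho-Z_tZ_t^T}=o_p(n)$. The anchors' second moment matrices are at least $cI_p$ w.h.p. By the Davis--Kahan theorem, the spectral embedding agrees with an orthogonal image of the anchor positions, with mean squared error $o_p(1)$ uniformly in $t$.

Work on an event of probability tending to one on which all these errors are at most a fixed null sequence. It suffices to prove convergence along any sequence of outcomes in this event and of times $t=t_n$. By compactness, we may pass to a subsequence along which $\nu_t\to\nu\in\cD$ and all orthogonal matrices and fitted parameters converge.

\textbf{Alignment.} Let $O$ be the limit of the orthogonal map from the true anchor positions to the aligned embedding. The criterion in Step 1 tends to zero at the correct alignment, so $\int\mathrm{dist}(Oz,\Delta^p)\,\nu(dz)=0$. Since $\nu$ has full support, $O\Delta^p\subset\Delta^p$. The only Euclidean unit vectors in $\Delta^p$ are the coordinate vectors, so $O$ is a permutation. Hence $\avg_{j\in V_0}\norm{\widehat Z_{j,t}-\Pi_tZ_{j,t}}_2^2\to0$.

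\textbf{Regression.} The construction is equivariant under permutations of the first $p$ coordinates, so we may suppose $\Pi_t=\Pi_{t+1}=I_p$. We let permutations act on $\R^{p+1}$ by fixing the last coordinate. The integrand in Step 3 is bounded, Lipschitz in $\theta$, and continuous away from $z=0$. So the criterion converges, uniformly in $(\theta,\Pi)$, to a constant plus
\[
\int\norm{\bar h(\Pi\eta_{\theta^\circ,\nu}(z))-\bar h(\eta_{\theta,\nu}(z))}_2^2\,\nu(dz).
\]
A Dirichlet law is determined by the first two moments of its coordinates. A limit of minimizers therefore satisfies $\Pi\eta_{\theta^\circ,\nu}(z)=\eta_{\theta,\nu}(z)$ for all $z\ne0$. The map $A(\nu;\cdot)$ is constant on rays from the origin. Differentiating along a ray gives $\beta_1(\Pi z,-|z|)=\theta_1(z,-|z|)$. Thus $\theta_1=\beta_1$, and $\Pi=I_p$ because $\beta_1\ne0$. The map $A(\nu;\cdot)$ is not constant, since $m(\nu)$ has rank $p\ge2$. Hence $\theta=\theta^\circ$. In the original coordinates, $\widehat\Pi_t\Pi_{t+1}=\Pi_t$ for large $n$.

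\textbf{Other nodes.} Given $Z_t$ and the graph among the anchors at time $t$, the edges from $i\in V_1$ to $V_0$ are independent. The vector in Step 2 has conditional mean $\Pi_tZ_{i,t}+o(1)$. By Bernstein's inequality, its fluctuation is $O(\sqrt{\log n/d})$ for all $i,t$ w.h.p. Finally, $G^L_{\theta,\mu}$ is invariant under a common permutation of $\mu$ and its four arguments. It is also uniformly continuous in those arguments, $\theta$ and $m(\mu)$, because $w^L$ tends to zero uniformly as $z\to0$. This gives the bound on $\widehat G$.
\end{proof}

\begin{lemma}\label{lem:plug}
For each $\epsilon>0$ and all large enough $L$, w.h.p.\ $\cut{\widehat M-HMH}\le\epsilon n$ and $|\widehat v-v|\le\epsilon$.
\end{lemma}

\begin{proof}
The claim on $\widehat v$ follows from Lemmas \ref{lem:emb} and \ref{lem:avg} and part 4 of Lemma \ref{lem:dir}. For the other claim, write $\widetilde M=M^{(1)}+M^{(2)}+M^{(3)}$. For distinct $i,j\in V_1$, the entries of these matrices are
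\[
\frac1d\sum_tG^L_{ij,t}E_{ij,t},\qquad\frac1d\sum_t(\widehat G_{ij,t}-G^L_{ij,t})E_{ij,t},\qquad\frac1d\sum_t\widehat G_{ij,t}(P_{ij,t}-\widehat P_{ij,t}).
\]

\textbf{First term.} Fix sign vectors $x,x'$. The entries of $Hx$ and $H_1x$ are at most $2$ in absolute value, and on $V_1$ they differ by at most $2/L$. Hence
\[
x^T(H_1M^{(1)}H_1-HMH)x'=d^{-1}\sum_t\sum_{i<j}c_{ij,t}E_{ij,t},
\]
where the coefficients are functions of $Z$ and satisfy
\[
|c_{ij,t}|\le C|G_{ij,t}^L-G_{ij,t}^\ell|+C|G_{ij,t}^\ell|\big(L^{-1}+1\{i\in V_0\text{ or }j\in V_0\}\big).
\]
By Lemmas \ref{lem:dir} and \ref{lem:avg} and by \eqref{eq:good}, there are positive numbers $\delta_L$, tending to zero as $L\to\infty$, such that w.h.p.\ $Z\in\cG$ and $d^{-2}\sum P(1-P)c^2\le\delta_Ln$ for all $x,x'$. Fix such a $Z$. Under $\Lambda_\pi$ the linear form has variance at most $C\delta_Ln$. By the Cauchy--Schwarz inequality, its mean is at most $C\sqrt{\delta_L}\,n$ in absolute value. For large $L$, Bernstein's inequality shows that it exceeds $\epsilon n/3$ with probability at most $\exp(-c\epsilon^2n/\delta_L)$. This remains exponentially small after a union bound over the $4^n$ pairs $x,x'$. By (T1) and Theorem \ref{thm:red}(a), $\cut{H_1M^{(1)}H_1-HMH}\le\epsilon n/3$ w.h.p.\ under $\PP_\pi$.

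For the other two terms we work under $Q\otimes\Lambda_0$. By (T1) and Theorem \ref{thm:red}(c), it suffices to show that a term exceeds $\epsilon n/3$, while the conclusions of Lemma \ref{lem:emb} hold, with probability $e^{-\omega(n)}$.

\textbf{Second term.} Condition on $Z$ and on all edges that meet $V_0$. This fixes $\widehat G$, and the residuals within $V_1$ remain independent and centered. If $|\widehat G-G^L|\le\epsilon_n$, then $x^TH_1M^{(2)}H_1x'$ has summands $O(\epsilon_n/d)$ and variance $O(\epsilon_n^2n)$. Bernstein's inequality and a union bound give the required probability.

\textbf{Third term.} Condition on the anchors' trajectories and on the graphs among the anchors. This fixes $\Pi_t$, $\widehat\Pi_t$, $\widehat\theta_t$ and $\widehat\mu_t$, and we may assume that the means of the $\widehat\mu_t$ have entries at least $c$. The processes
\[
\Xi_{i,t}=\big(Z_{i,t},(Y_{ij,t})_{j\in V_0}\big),\qquad i\in V_1,
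\]
are now i.i.d.\ Markov chains that satisfy the hypothesis of (T3). Let $\varepsilon_{i,t}=\widehat Z_{i,t}-\Pi_tZ_{i,t}$, replaced by $0$ when $|\varepsilon_{i,t}|>\epsilon_n$. On the event of Lemma \ref{lem:emb},
\[
\frac{\widehat P_{ij,t}-P_{ij,t}}d=\frac{\varepsilon_{i,t}^T\widehat Z_{j,t}+(\Pi_tZ_{i,t})^T\varepsilon_{j,t}}n .
\]
Since $\one^Tz^*=1$, we can also write $\widehat G_{ij,t}=u_{i,t}^T\widehat Z^*_{j,t}+u_{j,t}^T\widehat Z^*_{i,t}$, where $u_{i,t}$ is a function of $(\Xi_{i,t},\Xi_{i,t+1})$ bounded by a constant $C_L$.

Multiplying out, $M^{(3)}$ is a sum of a bounded number of matrices $n^{-1}UU'^T$, apart from a diagonal matrix of norm $O(\epsilon_n)$. Here $U,U'\in\R^{V_1\times T}$. The $(i,t)$ entry of each is a function of $(\Xi_{i,t},\Xi_{i,t+1})$, and the function does not depend on $i$. One factor has entries bounded by $C_L\epsilon_n$, and the other by $C_L$.

Let $U$ be either factor and let $\bar u$ be its entrywise bound. Its rows are identically distributed, so $H_1\E U=0$. For unit vectors $x,x'$, changing $\Xi_{i,t}$ changes $x^TUx'$ by at most $2\bar u|x_i|(|x'_t|+|x'_{t-1}|)$. By (T3) and $1/4$-nets of the two spheres,
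\[
\Pr\big(\norm{H_1U}>\epsilon_n^{-1/4}\bar u\sqrt n\big)\le2\cdot9^{n+T}\exp(-cn\epsilon_n^{-1/2})=e^{-\omega(n)},
\]
since $T=O(n)$. Outside these events $\norm{H_1M^{(3)}H_1}=O(\epsilon_n^{1/2})$. Finally, $\cut B\le n\norm B$ for every $B$.
\end{proof}

\begin{lemma}\label{lem:sdp}
Fix $\kappa\ge1$, $\sigma\in\{\pm1\}$ and $u\in[0,1]$, and put $x=\sigma\gamma\sqrt v-u$. Under $\PP_\pi$,
\[
\frac1{n\sqrt v}\val\Big(\sigma HMH-\frac{u\sqrt v}n\Theta(\pi)\Big)\le\phi(x)+o_p(1).
\]
If $x>1$, the left side is also at least $\phi(x)-C\kappa^{-1/2}-o_p(1)$, with $C$ independent of $\kappa$.
\end{lemma}

\begin{proof}
We reduce to a finite maximum, following the idea of \cite{MS}. Write a feasible $X$ as the Gram matrix of vectors $x_i\in\R^n$. Multiply them by a $k\times n$ matrix with i.i.d.\ $N(0,1/k)$ entries to get vectors $y_i$. Then $\E y_i^Ty_j=X_{ij}$. Rescale $y_i$ to length $\norm{x_i}_2$, and round its coordinates toward zero to multiples of $1/k$. The resulting vectors $y_i'$ satisfy $\E\norm{y_i-y_i'}_2^2\le C\kappa/k$. Their Gram matrix $X'$ is feasible and lies in a fixed set of size $e^{C(k,\kappa)n}$. By (T4), applied in the Hilbert space of random vectors,
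\[
|\ip BX-\E\ip B{X'}|\le C\kappa k^{-1/2}\cut B .
\]
So $\val(B)$ is within this error of a maximum over that finite set.

We have $\E\cut{HM^\circ H}\le n\E\norm{M^\circ}\le Cn$, so $\cut{HMH}\le Cn$ w.h.p.\ by Lemma \ref{lem:univ}. Apply that lemma to the finite maximum and let $k\to\infty$. Up to $o_p(n)$, the value in the statement equals the expected value with $M^\circ$ in place of $M$.

After division by $\sqrt v$, the Gaussian matrix equals $B=x\Theta(\pi)/n+HWH$, up to an error whose expected operator norm is $o(1)$. Here $W$ is a GOE matrix with off-diagonal variance $1/n$. Since $\val(B)\le n\lambda_{\max}(B)$, the upper bound follows from (T5) on $\one^\perp$.

For the lower bound, let $y$ be a top eigenvector of $B$ with $\norm y_2^2=n$ and a random sign. Its projection on the range of $\Theta(\pi)$ is constant on groups, so it has entries at most $\sqrt K$ in absolute value. By rotation invariance, the remaining component has a uniform direction in a subspace of dimension $n-K$. Hence $\E\sum_iy_i^4\le Cn$. Clipping the entries at $\pm\sqrt\kappa$ gives a vector $y'$ such that $y'y'^T$ is feasible and $\E\norm{y-y'}_2^2\le Cn/\kappa$. Therefore $\E\val(B)\ge n\E\lambda_{\max}(B)-Cn\kappa^{-1/2}$.
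\end{proof}

\section{Probability Background}\label{app:tools}

\begin{itemize}
\item[(T1)] \emph{Entropy inequality.} For any event $\mathcal A$,
\[
\PP(\mathcal A)\le\frac{\KL(\PP\|\PP^\circ)+\log2}{\log(1/\PP^\circ(\mathcal A))}.
\]
This follows by applying data processing to the indicator of $\mathcal A$.

\item[(T2)] \emph{Finner's inequality} \cite{Finner}. Let $U_1,\dots,U_k\in[-1,1]$ be functions of independent variables, each variable entering at most two of them. Then
\[
\E e^{x\sum_i(U_i-\E U_i)}\le\prod_i\big(\E e^{2x(U_i-\E U_i)}\big)^{1/2}\le e^{kx^2}.
\]

\item[(T3)] \emph{Bounded differences for Markov chains} \cite{Paulin}. Consider independent Markov chains whose transition laws from any two states are within $1-c$ in total variation. Suppose that changing the state of chain $i$ at time $t$ changes a function $\Gamma$ by at most $c_{i,t}$. Then
\[
\Pr(|\Gamma-\E\Gamma|>x)\le2\exp\Big(-c'x^2\Big/\sum_{i,t}c_{i,t}^2\Big),
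\]
where $c'>0$ depends only on $c$. Indeed, coupling bounds the Doob increments by $\sum_{k\ge0}(1-c)^kc_{i,t+k}$, and the inequalities of Azuma and Young give the result. By part 2 of Lemma \ref{lem:dir}, this applies under $Q$.

\item[(T4)] \emph{Grothendieck's inequality} \cite{Vershynin}. For vectors $x_i,y_j$ in a real Hilbert space,
\[
\Big|\sum_{i,j}B_{ij}\ip{x_i}{y_j}\Big|\le2\cut B\max_i\norm{x_i}\max_j\norm{y_j}.
\]

\item[(T5)] \emph{Spiked GOE} \cite{BN}. Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $(1+o(1))/n$, and let $U$ be a projection of fixed positive rank. For each $x\in\R$, $\lambda_{\max}(xU+W)\to\phi(x)$ in probability. Since $\E\norm W^2$ is bounded, the convergence also holds in mean.
\end{itemize}

\end{document}
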